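# Near-Optimal Critical Points with Task Vectors in In-Context Learning: Existence, Rates, and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Jiang, Zhu and Ning explain task vectors through the loss landscape of linear transformers on triplet-formatted prompts. Their main theorem says that the gradient norm has infimum zero on a structured parameter set. It gives no bound on the risk, and its proof sets the task vectors to zero. We strengthen the theorem in both respects, at every depth $L\ge2$. We show that the gradient can tend to zero along networks that pass all label information through task vectors and have excess risk $\Theta(n^{-(3^{L-1}-1)/2})$ with $n$ demonstrations. We also prove a lower bound for all polynomial predictors. It shows that this rate is optimal when the first layer attends by position, and optimal up to one layer otherwise. For fixed $n$ and dimension $d$, the optimal excess risk over linear-attention transformers of any width and any number of heads is $3^{-L(|n-d|+1)/2}$, up to a polynomial factor in $L$. Our near-critical networks attain this rate. The algorithm behind these bounds is a third-order iteration that is provably more accurate than GD++.

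## 1 Introduction

In in-context learning (ICL), a model infers a task from a prompt such as *"hot → cold, up → down, dark →"*. Hendel et al. [1] found that the hidden state of the last arrow can replace the demonstrations, and called it a task vector. Dong et al. [2] conjectured that this vector is a linear combination of the demonstrations. Their main theoretical evidence [2, Theorem 2] is a structured set of linear-attention parameters on which the gradient norm has infimum zero. It extends results of Ahn et al. [3] for prompts with one token per demonstration.

That statement already holds at the all-zero network, which predicts nothing. Its proof also works in the subset where the arrow tokens stay empty. It therefore leaves open whether the structured critical points predict well, and whether they can use task vectors.

Other work answers related questions. Global optima are known for one layer [3, 4], and for restricted two-layer and looped models [3, 5]. Deep transformers can run Newton's iteration [6, 7], and Giannou et al. [7] compare trained models with its higher-order variants experimentally. Vladymyrov et al. [8] show that the GD++ algorithm of [9] converges at second order. Gatmiry et al. [10] use the polynomial form of the network to prove a worst-case depth lower bound of order $\log\kappa$ at condition number $\kappa$. None of these results determines the optimal Gaussian population risk of an unrestricted deep model, or finds critical points near it. We prove the following.

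> **Main Result (Informal).** *At every depth, the structured parameters contain near-critical points whose risk is close to the global optimum. They can be chosen so that all label information passes through task vectors.*

Our contributions are as follows:

- **Critical Points with Risk Guarantees:** We add an explicit risk bound to the theorem of [2], under the same assumptions and on the same set. We also obtain near-critical points that depend entirely on task vectors. These reach the same bound once response tokens may attend to arrows (Theorem 3).
- **Matching Lower Bounds:** We bound the risk of every polynomial predictor, for all $n$ and $d$ (Theorem 4). The upper and lower bounds match for long prompts, in high dimension and at large depth, in the senses stated in Corollary 5.

## 2 Setting: Linear Regression with Triplet Prompts

**Notations:** We write $(a)_j=a(a+1)\cdots(a+j-1)$. The Chebyshev polynomial of degree $q$ is $T_q$, the orthogonal group is $\mathrm O(n)$, and $E_{ij}$ are the $3\times3$ matrix units. Throughout, $L\ge2$ and
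$$k=\min(n,d),\qquad K=\max(n,d),\qquad \nu=\frac{K-k+1}{2},\qquad N=\frac{3^{L-1}-1}{2}.$$

**Random Linear Regression:** We use the model of [2]. Fix $\Sigma\succ0$. The covariates $x_1,\dots,x_n,x_{\rm test}\sim\mathcal N(0,\Sigma)$ are independent. The matrix $W\in\mathbb R^{d\times d}$ is independent of them and has i.i.d. $\mathcal N(0,\Sigma^{-1})$ rows. Put $y_i=Wx_i$, $X=[x_1\cdots x_n]$ and $Y=WX$. The triplet prompt is
$$Z_0=\begin{bmatrix}x_1&0&0&\cdots&x_n&0&0&x_{\rm test}&0&0\\0&0&y_1&\cdots&0&0&y_n&0&0&0\end{bmatrix}.$$
The middle token of each triplet is an arrow. Deleting the $n+1$ arrows gives the pairwise prompt.

**Linear-Attention Transformer:** Let $X_l$ and $Y_l$ be the upper and lower halves of $Z_l$, and let $M=\operatorname{diag}(1,\dots,1,0)$. The layers are
$$Z_l=Z_{l-1}+\operatorname{diag}(A_l,B_l)\,Z_{l-1}M\,\big(X_{l-1}^\top C_lX_{l-1}+D_l\big).\tag{1}$$
Here $A_l,B_l,C_l$ are $d\times d$, and $D_l$ holds the positional attention scores. We absorb the factor $1/n$ of [2] into $A_l$ and $B_l$. Write $\theta=(A_l,B_l,C_l,D_l)_{l\le L}$. The output $\mathsf{TF}$ is the last column of $Y_L$. The risk and the normalized excess risk are
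$$\mathcal L(\theta)=\mathbb E\|\mathsf{TF}+Wx_{\rm test}\|^2,\qquad \mathcal E(\theta)=\frac{\mathcal L(\theta)-d(d-k)}{dk}.$$
The Bayes predictor has $\mathcal E=0$, and the zero predictor has $\mathcal E=1$.

**Structured Parameters:** The set $\mathcal S$ of [2] consists of all $\theta$ with $A_l,B_l\in\mathbb RI_d$, $C_l\in\mathbb R\Sigma^{-1}$ and
$$D_l=\operatorname{diag}(I_n\otimes\Lambda_1,\Lambda_2)+I_{n+1}\otimes\Lambda_3+\Lambda_4\otimes\Lambda_5.\tag{2}$$
The factors may depend on $l$, and satisfy
$$\Lambda_1,\Lambda_2\in\operatorname{span}(E_{11},E_{13},E_{31},E_{33}),\quad \Lambda_3\in\mathbb RE_{22},\quad \Lambda_4\in\mathbb R^{(n+1)\times(n+1)},\quad \Lambda_5\in\operatorname{span}(E_{12},E_{32}).$$
The last term of (2) forms the task vectors. Let $\mathcal S^0\subset\mathcal S$ be the subspace where it vanishes. Let $\mathcal S^+\supset\mathcal S$ also allow a multiple of $\Lambda_4^\top\otimes E_{23}$ in (2), through which response tokens attend to arrows.

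**Critical Sequences:** A sequence $\theta_t$ is *critical* if $\|\nabla\mathcal L(\theta_t)\|\to0$ and $\mathcal E(\theta_t)$ converges. We call the limit its *level*. The gradient is taken over all entries of all $A_l,B_l,C_l,D_l$. In this notation, [2, Theorem 2] states that $\inf_{\mathcal S}\|\nabla\mathcal L\|=0$.

**Whitening:** Replace $x_i,W,A_l,C_l$ by $\Sigma^{-1/2}x_i$, $W\Sigma^{1/2}$, $\Sigma^{-1/2}A_l\Sigma^{1/2}$ and $\Sigma^{1/2}C_l\Sigma^{1/2}$, and treat $x_{\rm test}$ like $x_i$. This invertible linear change preserves risks, polynomial degrees and critical sequences. It maps the structured sets to their versions with $\Sigma=I_d$. We therefore take $\Sigma=I_d$ without loss of generality. We write $S=XX^\top$, with nonzero eigenvalues $\lambda_1,\dots,\lambda_k$.

## 3 Near-Optimal Critical Points in Linear-Attention Transformers

We first construct a structured network with small risk. We then use symmetry to find critical sequences whose level is no larger.

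### 3.1 Warm-up: A Third-Order Iteration with Pairwise Demonstrations

For $0<s_-<s_+$, define the polynomial of degree $N$
$$r(s)=\prod_{j=0}^{L-2}\frac{T_{3^j}(z(s))}{T_{3^j}(z(0))},\qquad z(s)=\frac{s_++s_--2s}{s_+-s_-}.\tag{3}$$
For $s_-=s_+$, use the limit $r(s)=(1-s/s_+)^N$.

**Theorem 1 (Third-Order Iteration; Pairwise Demonstrations).** *For any $0<s_-\le s_+$, there is an $L$-layer network on pairwise prompts such that*
$$\mathsf{TF}+Wx_{\rm test}=W\,r(S)\,x_{\rm test},\qquad \mathcal E=\frac1k\,\mathbb E\sum_{i=1}^k r(\lambda_i)^2.\tag{4}$$
*Its parameters satisfy $A_l=B_l=I_d$, $C_1=0$, $C_l\in\mathbb RI_d$ and $D_l=\operatorname{diag}(I_n\otimes\Lambda_1,\Lambda_2)$ with $2\times2$ blocks.*

The construction has three components:

- **Concatenation:** The first layer merges $x_i$ and $y_i$ into one token and empties the other token of the pair.
- **Complex Preconditioning:** The two tokens then hold the real and imaginary parts of one complex vector. Positional attention multiplies this vector by a complex number $\omega$. A normalized Gram eigenvalue $g$ becomes $g|\omega-g|^2$, which equals $1-(1-g)^3$ for $\omega=(3+\mathrm i\sqrt3)/2$.
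- **Error Reduction:** In the same layer, content attention multiplies the prediction error by $1-g$. The exponents add up to $1+3+\dots+3^{L-2}=N$.

The map $1-g\mapsto(1-g)^3$ is that of the classical hyperpower method [11], and Chebyshev acceleration of such iterations appears in [12]. The additional observation here is that a spare token lets a single layer of (1) perform a whole step.

Let $\mathcal U_L$ be the infimum of the excess risk (4) over $0<s_-\le s_+$.

**Proposition 2 (Rates).**

*(a) If $\rho=(k+N)/K\le1$, then $\mathcal U_L\le(90\rho)^N$.*

*(b) If $L$ is fixed, $K\to\infty$ and $k/K\to\gamma\in(0,1)$, then $\limsup\mathcal U_L\le4^{L-1}\gamma^N$.*

*(c) If $n,d$ are fixed and $L\to\infty$, then $\mathcal U_L=O(L^{2\nu}3^{-\nu L})$.*

### 3.2 Critical Points That Use Task Vectors

Fix any $\Lambda_4$ with $\Lambda_4\Lambda_4^\top=\operatorname{diag}(I_n,0)$. This is the orthogonality pattern identified for two layers in [2, Proposition 3]. Let $\beta_1,\dots,\beta_{n+1}\in\mathbb R^n$ be the columns of the first $n$ rows of $\Lambda_4$. We say that $\theta$ *routes through task vectors* if the following hold after the first layer:

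- The $i$-th arrow equals $(\alpha_1X\beta_i,\ \alpha_2Y\beta_i)$ for every $i$, with constants $\alpha_1,\alpha_2\ne0$.
- Every other token has zero lower half.

Erasing the arrows of such a network after the first layer gives $Y_1=0$. By (1), the output is then identically zero.

**Theorem 3 (Near-Optimal Critical Points; Triplet Demonstrations).** *Let $n,d\ge1$ and $L\ge2$.*

*(i) The set $\mathcal S^0\subset\mathcal S$ contains a critical sequence of level at most $\mathcal U_L$.*

*(ii) The set $\mathcal S^+$ contains a critical sequence of level at most $\mathcal U_L$ whose members have $C_1=0$ and route through task vectors.*

*(iii) The set $\mathcal S$ contains a critical sequence of level $O_L\big((k/K)^{2^{L-1}-1}\big)$ whose members have $C_1=0$ and route through task vectors.*

Parts (i) and (iii) each imply [2, Theorem 2]. Deleting the arrows from the proof of (i) gives the same improvement of the pairwise result [2, Theorem 1].

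Parts (ii) and (iii) need an additional symmetry. Symmetry arguments that act identically on input and hidden tokens, as in [2], can flip the signs of the arrows and so force them to be empty. We merge the first skip connection into $D_1$, which lets input and hidden tokens transform differently. The resulting fixed space contains nonzero task vectors, and the gradient in $C_1$ vanishes on it.

## 4 Certifying Optimality with a Polynomial Lower Bound

To compare these levels with the global optimum, define
$$\Phi_q=\sum_{j=0}^q\frac{(K/2)_j\,(3/2)_j}{(k/2+1)_j\;j!}.$$

**Theorem 4 (Lower Bound; Polynomial Predictors).** *Let $q\ge0$ be an integer. Every predictor that is a polynomial of degree at most $2q+2$ in $(X,Y,x_{\rm test})$ has $\mathcal E\ge1/\Phi_q$.*

The proof uses a dual certificate, as is common in low-degree estimation bounds [13]. The certificate comes from designs that miss one direction of $\mathbb R^d$. Its norm is computed by the spiked Wishart formula of Bandeira, Kunisky and Wein [14], taken at the singular endpoint. We rederive the formula in Appendix B.4.

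Theorem 4 applies well beyond (1). A *general model* has any width, any number of heads, and layers
$$Z\mapsto Z+\sum_hV^hZM\begin{bmatrix}Z^\top&I\end{bmatrix}Q^h\begin{bmatrix}Z\\I\end{bmatrix}$$
with unrestricted $V^h,Q^h$. Its input tokens are affine in $(X,Y,x_{\rm test})$, its final input token is constant, and its output is linear in the final token.

Let $\mathcal E_L^\star$ be the infimum of $\mathcal E$ over general models of depth $L$. Let $\mathcal E_L^\circ$ be the infimum over those whose first-layer scores depend only on positions. In (1), this restriction is $C_1=0$, which is also assumed in [2, Proposition 3].

**Corollary 5 (Matching Rates).** *We have $1/\Phi_{3N}\le\mathcal E_L^\star\le\mathcal E_L^\circ\le\mathcal U_L$ and $1/\Phi_N\le\mathcal E_L^\circ$. In the three regimes of Proposition 2, respectively:*

*(a)* $\ (\rho/25)^N\le\mathcal E_L^\circ\le\mathcal U_L\le(90\rho)^N$.

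*(b)* $\ 9^{1-L}\gamma^N\le\liminf\mathcal E_L^\circ\le\limsup\mathcal U_L\le4^{L-1}\gamma^N$.

*(c)* $\ c\,3^{-\nu L}\le\mathcal E_L^\star\le\mathcal U_L\le c'L^{2\nu}3^{-\nu L}$, *where $c,c'>0$ depend only on $n$ and $d$.*

By (c), **the critical sequences in Theorem 3(i) and (ii) are optimal among all general models, up to a polynomial factor in the depth.**

For fixed $d$ and $L$, part (a) shows that the task-vector sequence in Theorem 3(ii) has level $\Theta(n^{-N})$. This is within a constant factor of $\mathcal E_L^\circ$. Moreover, $\mathcal U_{L+1}=O(n^{-3N-1})$, while $\mathcal E_L^\star=\Omega(n^{-3N})$. So on long prompts, one extra layer lets this sequence beat every general model of depth $L$.

## 5 Further Discussions

**Comparison with GD++.** The structured networks are interpreted in [2] as concatenation followed by GD++. By GD++ we mean (1) on the concatenated tokens $(x_i,y_i)$ and $(x_{\rm test},0)$, with scalar $A_l,B_l$, with $C_l=I_d$, and with $D_l=0$. This algorithm cannot reach the optimal rate.

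**Proposition 6.** *Fix $d$ and $L\ge3$. As $n\to\infty$, running $L-1$ steps of GD++ gives $\mathcal E=\Omega(n^{-(N-1)})$, even when the step sizes depend on $n$.*

**Limits of Depth.** On designs with spectrum in a fixed interval, the error of GD++ can decay doubly exponentially in depth [8]. Corollary 5(c) rules out such decay for the Gaussian population risk at fixed $n$ and $d$, for every general model.

**Necessity of Task Vectors.** Theorem 3(i) reaches the level $\mathcal U_L$ with empty arrows, and Theorem 3(ii) reaches it through task vectors. Near-criticality at this level is thus compatible with task vectors but does not force them.

**Limitations.** As in [2, 3], we obtain critical sequences and do not show that their parameters converge. We do not analyze training dynamics. With an unrestricted first layer, we only locate the optimal long-prompt exponent between $N$ and $3N$. We also do not know whether $\mathcal S^+$ can be replaced by $\mathcal S$ in Theorem 3(ii).

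## 6 Conclusion

The structured parameters of [2] contain near-critical points with nearly optimal risk, and near-critical points that depend entirely on task vectors. One additional attention block gives both properties at once. Whether gradient-based training selects these points remains open.

## References

[1] R. Hendel, M. Geva, A. Globerson. In-context learning creates task vectors. Findings of EMNLP, 2023.

[2] Y. Dong, J. Jiang, Z. Zhu, X. Ning. Understanding task vectors in in-context learning: Emergence, functionality, and limitations. arXiv:2506.09048, 2025.

[3] K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.

[4] A. Mahankali, T. Hashimoto, T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR, 2024.

[5] K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. Can looped transformers learn to implement multi-step gradient descent for in-context learning? ICML, 2024.

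[6] D. Fu, T.-Q. Chen, R. Jia, V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. NeurIPS, 2024.

[7] A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. D. Lee. How well can transformers emulate in-context Newton's method? arXiv:2403.03183, 2024.

[8] M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge. Linear transformers are versatile in-context learners. NeurIPS, 2024.

[9] J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.

[10] K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

[11] M. Altman. An optimum cubically convergent iterative method of inverting a linear bounded operator in Hilbert space. Pacific J. Math. 10, 1960.

[12] V. Pan, R. Schreiber. An improved Newton iteration for the generalized inverse of a matrix, with applications. SIAM J. Sci. Stat. Comput. 12, 1991.

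[13] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.

[14] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.

[15] R. Palais. The principle of symmetric criticality. Comm. Math. Phys. 69, 1979.

[16] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

[17] Z. Bai, J. Silverstein. Spectral Analysis of Large Dimensional Random Matrices, 2nd ed. Springer, 2010.

## A Auxiliary Lemmas

The first lemma combines symmetric criticality [15] with a vanishing penalty. It replaces the gradient-flow argument of [2, 3].

**Lemma 7.** *Let $f\ge0$ be a $C^1$ function on a Euclidean space, invariant under a family of linear isometries with common fixed space $F$. Then $\nabla f(\theta)\in F$ for $\theta\in F$. Moreover, there are $\theta_t\in F$ with*
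$$f(\theta_t)\to\inf_Ff,\qquad(1+\|\theta_t\|)\,\|\nabla f(\theta_t)\|\to0.$$

*Proof.* For each isometry $g$ in the family, $\nabla f(g\theta)=g\nabla f(\theta)$. This gives the first claim.

Let $\theta_t$ minimize the coercive function $f+\|\cdot\|^2/t$ on $F$. By the first claim, the full gradient is $\nabla f(\theta_t)=-2\theta_t/t$. Comparing with each fixed point of $F$ gives
$$\limsup_{t\to\infty}\big(f(\theta_t)+\|\theta_t\|^2/t\big)\le\inf_Ff.$$
Hence $f(\theta_t)\to\inf_Ff$ and $\|\theta_t\|^2/t\to0$, which proves the second claim. ∎

The risk $\mathcal L$ is a nonnegative polynomial in $\theta$, so the lemma applies to it. Let $e_{\mathsf f}$ be the coordinate vector of the final token.

**Lemma 8.** *Each of the following maps preserves $\mathcal L$.*

*(a) For $O,O'\in\mathrm O(d)$, the map $(A_l,B_l,C_l)\mapsto(OA_lO^\top,O'B_lO'^\top,OC_lO^\top)$, applied to all $l$.*

*(b) The map $D_l\mapsto R^\top D_lR$, applied to all $l$. Here $R$ is orthogonal, $Re_{\mathsf f}=\epsilon e_{\mathsf f}$ for a sign $\epsilon$, and $(Z_0R,\epsilon Wx_{\rm test})$ has the law of $(Z_0,Wx_{\rm test})$.*

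*(c) When $A_1=B_1=I_d$, and with $\widehat D=I+D_1$, the map*
$$\widehat D\mapsto R_0^\top\widehat DR,\qquad C_1\mapsto\sigma C_1,\qquad D_l\mapsto R^\top D_lR\quad(l\ge2).$$
*Here $R_0,R$ are orthogonal and $\sigma,\epsilon$ are signs. We require that $Re_{\mathsf f}=\epsilon e_{\mathsf f}$, that $X_0R=\sigma X_0R_0$, and that $(Z_0R_0,\epsilon Wx_{\rm test})$ has the law of $(Z_0,Wx_{\rm test})$.*

*Proof.* For (a), multiply every covariate by $O$ and replace $W$ by $O'WO^\top$. This preserves the law of the data. The transformed network has states $(OX_l,O'Y_l)$, so its error is multiplied by $O'$.

For (b), note that $R$ commutes with $M$. By induction, the transformed network on input $Z_0R$ has states $Z_lR$. Its output and its target are both multiplied by $\epsilon$.

For (c), we have $Z_0M=Z_0$, so $Z_1=Z_0\widehat D+Z_0X_0^\top C_1X_0$. On input $Z_0R_0$, the transformed first layer returns
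$$Z_0\widehat DR+\sigma Z_0X_0^\top C_1X_0R_0=Z_1R.$$
The later layers behave as in (b). ∎

**Lemma 9.** *Let $\Delta=\max_{i\le k}|1-\lambda_i/K|$.*

*(a) For each integer $q\ge1$, we have $\|\Delta\|_{L^{2q}}\le2\sqrt{5\rho_q}+5\rho_q$, where $\rho_q=(k+q)/K$.*

*(b) For fixed $n,d$, we have $\mathbb P(\min_i\lambda_i\le s)=O(s^\nu)$ as $s\to0$.*

*Proof.* (a) Let $\delta=\max_i|\sqrt{\lambda_i/K}-1|$ and $\tau=(\sqrt K\delta-\sqrt k)_+$. The Gaussian singular value bound [16, Theorem II.13] gives $\mathbb P(\tau>t)\le2e^{-t^2/2}$. Thus
$$\mathbb E\tau^{4q}\le2\cdot2^{2q}(2q)!\le(4q)^{2q}.$$
It follows that $\|\delta\|_{L^{4q}}\le(\sqrt k+2\sqrt q)/\sqrt K\le\sqrt{5\rho_q}$. Now use $\Delta\le2\delta+\delta^2$.

(b) The $\lambda_i$ are the eigenvalues of a $k\times k$ Wishart matrix $\widetilde S$ with $K$ degrees of freedom. Each $1/(\widetilde S^{-1})_{ii}$ is the squared distance from a Gaussian vector in $\mathbb R^K$ to the span of $k-1$ others, so it has law $\chi^2_{2\nu}$. If $\min_i\lambda_i\le s$, then some $(\widetilde S^{-1})_{ii}\ge1/(ks)$. The probability is therefore at most $k\,\mathbb P(\chi^2_{2\nu}\le ks)=O(s^\nu)$. ∎

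## B Proof of Theoretical Results

### B.1 Proof of Theorem 1

Take $A_l=B_l=I_d$ for all $l$. In the first layer, take
$$C_1=0,\qquad\Lambda_1=\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad\Lambda_2=\begin{pmatrix}-1&1\\0&0\end{pmatrix}.$$
The $i$-th pair becomes $(x_i,y_i)$ followed by a zero token. The test token becomes zero, and the final token becomes $(x_{\rm test},0)$.

For $0\le j\le L-2$, let $c_j>0$ and $\omega_j\in\mathbb C$. In layer $j+2$, take
$$C_{j+2}=-c_jI_d,\qquad I_2+\Lambda_1=\begin{pmatrix}\operatorname{Re}\omega_j&\operatorname{Im}\omega_j\\-\operatorname{Im}\omega_j&\operatorname{Re}\omega_j\end{pmatrix},\qquad\Lambda_2=0.$$

**1. The recursion.** Let $P,P'\in\mathbb R^{d\times n}$ collect the upper halves of the first and second tokens of the pairs. We claim that after layer $j+1$ there are a complex polynomial $p_j$ and a real polynomial $r_j$ such that:

- $P+\mathrm iP'=p_j(S)X$, and the corresponding lower halves are $WP$ and $WP'$.
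- The test token is zero.
- The final token is $\big(r_j(S)x_{\rm test},\ W(r_j(S)-I)x_{\rm test}\big)$.

This holds for $j=0$ with $p_0=r_0=1$. Assume it for $j$, and set $g_j(s)=c_js|p_j(s)|^2$ for real $s$. Then $c_j(PP^\top+P'P'^\top)=g_j(S)$.

The final token is masked, so content attention adds $-(g_j(S)u,\ Wg_j(S)u)$ to any token with upper half $u$. Positional attention and the skip connection together multiply $P+\mathrm iP'$ by $\omega_j$, and do the same to the lower halves. The claim follows for $j+1$, with $p_{j+1}=(\omega_j-g_j)p_j$ and $r_{j+1}=(1-g_j)r_j$.

Hence $\mathsf{TF}+Wx_{\rm test}=Wr_{L-1}(S)x_{\rm test}$, where
$$r_{L-1}=\prod_{j=0}^{L-2}(1-g_j),\qquad g_0=c_0s,\qquad g_{j+1}=\frac{c_{j+1}}{c_j}\,g_j\,|\omega_j-g_j|^2.\tag{5}$$

**2. The coefficients.** Let $z_j=T_{3^j}(z(0))>1$, and choose
$$c_0=\frac2{s_-+s_+},\qquad\kappa_j=1-\frac3{4z_j^2},\qquad\omega_j=\frac32+\mathrm i\sqrt{\kappa_j-\tfrac14},\qquad c_{j+1}=\frac{c_j}{\kappa_j}.$$
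Writing $e_j=1-g_j$, we have
$$g_j|\omega_j-g_j|^2=(1-e_j)(e_j^2+e_j+\kappa_j)=\kappa_j+(1-\kappa_j)e_j-e_j^3.$$
Therefore
$$e_{j+1}=\frac{e_j^3-(1-\kappa_j)e_j}{\kappa_j}=\frac{T_3(z_je_j)}{T_3(z_j)}.$$
Since $z_0e_0=z(s)$ and $T_3\circ T_q=T_{3q}$, induction gives $e_j=T_{3^j}(z(s))/z_j$. So $r_{L-1}$ is the polynomial (3). When $s_-=s_+$, take $\kappa_j=1$, which gives $e_{j+1}=e_j^3$.

Finally, $\mathcal L=d\,\mathbb E\operatorname{tr}r(S)^2$. The $d-k$ zero eigenvalues of $S$ contribute $d(d-k)$ because $r(0)=1$. This proves (4). ∎

### B.2 Proof of Proposition 2

(a) Take $s_-=s_+=K$. Lemma 9(a) gives
$$\mathcal U_L\le\mathbb E\Delta^{2N}\le\big((2\sqrt5+5)^2\rho\big)^N\le(90\rho)^N.$$

For the other parts, put $t=\sqrt{s_-/s_+}$. Then $z(0)+\sqrt{z(0)^2-1}=(1+t)/(1-t)$, so
$$T_q(z(0))\ge\frac12\Big(\frac{1+t}{1-t}\Big)^q\ge\frac12e^{2qt}.\tag{6}$$

(b) Take $s_\pm=K(1\pm\sqrt\gamma)^2$. Then $s\mapsto r(Ks)$ is a fixed polynomial, and $(1+t)/(1-t)=\gamma^{-1/2}$. By (6), its square is at most $4^{L-1}\gamma^N$ on $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. The expected empirical moments of the $\lambda_i/K$ converge to those of the Marchenko–Pastur law, which is supported on this interval [17, Chapter 3]. The claim follows.

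(c) Take $s_+=16(nd+4N)$ and $t=\nu\log N/N$, so that $s_-=t^2s_+=O(L^23^{-L})$. For large $L$ we have $s_-\le s_+/2$. We split (4) into three ranges.

- On $[0,s_-]$, we have $1\le z(s)\le z(0)$, so $|r|\le1$. By Lemma 9(b), this range contributes $O(s_-^\nu)$.
- On $[s_-,s_+]$, each factor of (3) has modulus at most one. Apply (6) to the last factor and use $2\cdot3^{L-2}\ge N$. This gives $r^2\le4N^{-2\nu}$.
- For $s>s_+$, we have $1\le|z(s)|\le4s/s_+$. The bound $|T_q(z)|\le(2|z|)^q$ gives $|r(s)|\le(8s/s_+)^N$. Also $\lambda_i\le\operatorname{tr}S\sim\chi^2_{nd}$, and $\mathbb E(\operatorname{tr}S)^{2N}\le(nd+4N)^{2N}$. This range contributes at most $4^{-N}$.

The sum of the three contributions is $O(L^{2\nu}3^{-\nu L})$. ∎

### B.3 Proof of Theorem 3

Group the tokens into the covariates $\mathsf x$, the first $n$ arrows $\mathsf a$, the responses $\mathsf y$, the test token $\mathsf t$, the last arrow $\mathsf b$ and the final token $\mathsf f$. We use two facts repeatedly. First, $(XO,YO)$ has the law of $(X,Y)$ given $W$, for every $O\in\mathrm O(n)$. Second, a matrix that commutes with all orthogonal matrices is scalar.

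**1. Part (i).** Use the maps of Lemma 8(a) and 8(b). In the latter, let $R$ act by the same $O\in\mathrm O(n)$ on $\mathsf x$ and $\mathsf y$, by any element of $\mathrm O(n+1)$ on the arrows, and by the same sign $\epsilon$ on $\mathsf t$ and $\mathsf f$. These maps are linear isometries, and their common fixed space is $\mathcal S^0$.

The networks of Theorem 1 lie in $\mathcal S^0$ once empty arrows are inserted. So $\inf_{\mathcal S^0}\mathcal E\le\mathcal U_L$, and Lemma 7 proves (i).

**2. The fixed spaces for (ii) and (iii).** Suppose first that $\Lambda_4=\operatorname{diag}(I_n,0)$. Fix $A_1=B_1=I_d$. Let $f$ be $\mathcal L$ as a function of all remaining parameters, with $\widehat D$ as the coordinate in place of $D_1$.

Use the maps of Lemma 8(a) and 8(c). In the order $(\mathsf x,\mathsf a,\mathsf y,\mathsf t,\mathsf b,\mathsf f)$, take
$$R_0=\operatorname{diag}(O,\ \zeta O,\ O,\ \epsilon,\ \zeta,\ \zeta),\qquad R=\operatorname{diag}(\sigma O,\ O,\ \tau O,\ \sigma\epsilon,\ \chi,\ \epsilon).$$
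Here $O\in\mathrm O(n)$ and the signs $\epsilon,\sigma,\zeta,\chi$ are arbitrary. For (ii) we fix $\tau=1$, and for (iii) we let $\tau$ be an arbitrary sign. The hypotheses of Lemma 8(c) hold because $Z_0$ vanishes on $\mathsf a,\mathsf b,\mathsf f$, and $X_0$ is supported on $\mathsf x,\mathsf t$.

Comparing blocks shows that the fixed space $F$ is described as follows:

- All $A_l,B_l,C_l$ are scalar, and $C_1=0$.
- The only blocks of $\widehat D$ that may be nonzero are
$$\widehat D_{\mathsf{xa}}=\alpha_1I_n,\quad\widehat D_{\mathsf{ya}}=\alpha_2I_n,\quad\widehat D_{\mathsf{xy}}=\alpha_1'I_n,\quad\widehat D_{\mathsf{yy}}=\alpha_2'I_n,\quad\widehat D_{\mathsf{tf}}=\mu.$$
- For $l\ge2$, the six diagonal blocks of $D_l$ and its blocks $\mathsf{ay}$ and $\mathsf{ya}$ are scalar. All its other blocks vanish.
- In case (iii), we also have $\alpha_1'=\alpha_2'=0$, and the blocks $\mathsf{ay}$ and $\mathsf{ya}$ of $D_l$ vanish for $l\ge2$.

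After the first layer, $\mathsf a$ holds $(\alpha_1X,\alpha_2Y)$, $\mathsf y$ holds $(\alpha_1'X,\alpha_2'Y)$, and $\mathsf f$ holds $(\mu x_{\rm test},0)$. The tokens $\mathsf x,\mathsf t,\mathsf b$ are zero, and they stay zero.

**3. The levels.** Take $\alpha_1=\alpha_2=\mu=1$ and $\alpha_1'=\alpha_2'=0$. In case (ii), run the later layers of Theorem 1 with $(\mathsf a,\mathsf y)$ as the pairs. This network lies in $F$, so $\inf_F\mathcal E\le\mathcal U_L$.

In case (iii), do the same with $\omega_j=3$ and $c_j=4^{-j}/K$. The blocks $\mathsf{ay}$ and $\mathsf{ya}$ vanish in these layers because $\omega_j$ is real. Then (5) becomes the Newton–Schulz recursion
$$1-g_{j+1}=1-\tfrac14g_j(3-g_j)^2=\tfrac14(1-g_j)^2(4-g_j).$$
Thus $r_{L-1}(Ks)$ depends only on $L$ and is divisible by $(1-s)^{2^{L-1}-1}$. Lemma 9(a) gives $\mathbb E\Delta^{2q}=O_q((k/K)^q)$. Hence $\inf_F\mathcal E=O_L\big((k/K)^{2^{L-1}-1}\big)$.

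In either case, Lemma 7 gives $\vartheta_t\in F$ with
$$f(\vartheta_t)\to\inf_Ff,\qquad(1+\|\vartheta_t\|)\,\|\nabla f(\vartheta_t)\|\to0.\tag{7}$$

**4. Normalizing the sequence.** In case (ii), apply Lemma 8(c) with $R_0=I$ and $\sigma=\epsilon=1$. Let $R$ rotate each pair (arrow $i$, response $i$), $i\le n$, by a common angle. This isometry preserves $f$ and $F$, and it rotates the vector $(\alpha_2,\alpha_2')$. We may therefore assume $\alpha_2'=0$.

Next, for each $l\ge2$, reset the entry $\mathsf{bb}$ of $D_l$ to the scalar in its block $\mathsf{aa}$. The restriction $f|_F$ does not depend on this entry, because $\mathsf b$ is zero. On $F$, the gradient of $f$ equals that of $f|_F$, so it is also unchanged. The norm of $\vartheta_t$ grows by a factor of at most $\sqrt2$. Hence (7) still holds.

Now $D_1=\widehat D-I$ has the form (2), with $\Lambda_3=-E_{22}$ and $\Lambda_5=\alpha_1E_{12}+\alpha_2E_{32}$. For $l\ge2$, the blocks $\mathsf{ya}$ and $\mathsf{ay}$ are multiples of $\Lambda_4\otimes E_{32}$ and $\Lambda_4^\top\otimes E_{23}$. So the parameters lie in $\mathcal S^+$ in case (ii), and in $\mathcal S$ in case (iii).

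**5. The gradients in $A_1$ and $B_1$.** The full parameter is fixed by the maps of Lemma 8(a), so both gradients are scalar matrices. Since $C_1=0$,
$$X_1=X_0+A_1X_0D_1,\qquad Y_1=Y_0+B_1Y_0D_1.$$
Let $\Pi$ be the coordinate projection onto $\mathsf x,\mathsf t$. Then $X_0\Pi=X_0$ and $Y_0\Pi=0$. Replacing $A_1=I_d$ by $(1+h)I_d$ thus has the same effect as replacing $D_1$ by $D_1+h\Pi D_1$. By (7),
$$|\operatorname{tr}\nabla_{A_1}\mathcal L|=|\langle\nabla_{D_1}\mathcal L,\Pi D_1\rangle|\le\|\nabla_{D_1}\mathcal L\|_F\,\|D_1\|_F\to0.$$
The same argument with $I-\Pi$ handles $B_1$. The sequence is therefore critical.

**6. Routing and general $\Lambda_4$.** If $\alpha_1$ or $\alpha_2$ vanishes at the $t$-th term, perturb it so little that the risk and its gradient change by at most $1/t$. Every term then routes through task vectors.

A general admissible $\Lambda_4$ equals $\operatorname{diag}(I_n,0)\,U$ for some $U\in\mathrm O(n+1)$. Apply Lemma 8(b) with $R=U$ on the arrows and $R=I$ elsewhere. This replaces $\operatorname{diag}(I_n,0)$ by $\Lambda_4$ in every layer. It preserves the other terms of $D_l$, the risk and the gradient norm. ∎

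### B.4 Proof of Theorem 4

**1. Reduction to matrix approximation.** Let $f(X,Y,x)$ be the prediction of $Wx$, where $x=x_{\rm test}$. Condition on $X$ and fix an output coordinate $a$. The variables $W_{ab}x_c$, for $1\le b,c\le d$, are orthonormal. The coefficient matrix of $(Wx)_a$ in this system is $I_d$. Gaussian integration by parts gives the coefficients of $f_a$:
$$\mathbb E[W_{ab}x_cf_a\mid X]=\sum_{j=1}^nX_{bj}\,\mathbb E\Big[\frac{\partial^2f_a}{\partial Y_{aj}\,\partial x_c}(X,WX,x)\,\Big|\,X\Big]=(XH_a(X))_{bc}.$$
Here $H_a(X)\in\mathbb R^{n\times d}$ is a polynomial of degree at most $2q$. Bessel's inequality gives $\mathcal L\ge\sum_{a=1}^d\mathbb E\|I_d-XH_a\|_F^2$. So it suffices to prove that
$$\mathbb E\|I_d-XH(X)\|_F^2\ge d-k+\frac k{\Phi_q}\qquad\text{whenever }\deg H\le2q.\tag{8}$$

**2. The case $d\le n$.** Let $h_{\mathbf m}$ be the orthonormal Hermite polynomials on $\mathbb R^n$. For a unit vector $v\in\mathbb R^d$, define
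$$\Psi_v(X)=\sum_{|\mathbf m|\le2q+1}h_{\mathbf m}(0)\,h_{\mathbf m}(X^\top v).$$
Write $X=(I-vv^\top)X+v\xi^\top$. The standard Gaussian vector $\xi=X^\top v$ is independent of the first term. Expanding in Hermite polynomials of $\xi$ shows that
$$\mathbb E[\Psi_v(X)\phi(X)]=\mathbb E\,\phi\big((I-vv^\top)X\big)$$
for every polynomial $\phi$ of degree at most $2q+1$. For $\phi(X)=v^\top(I_d-XH(X))v$, the right side equals $1$.

Let $v$ be uniform on the sphere, and set $\Gamma(X)=d\,\mathbb E_v[\Psi_v(X)vv^\top]$. We have shown that
$$\mathbb E\langle\Gamma,\ I_d-XH\rangle=d.\tag{9}$$

To compute the norm of $\Gamma$, use the standard Hermite identities
$$\mathbb E\big[h_{\mathbf m}(X^\top v)h_{\mathbf m'}(X^\top v')\big]=\mathbf 1_{\mathbf m=\mathbf m'}\langle v,v'\rangle^{|\mathbf m|},\qquad\sum_{\mathbf m}h_{\mathbf m}(0)^2t^{|\mathbf m|}=(1-t^2)^{-n/2}.$$
They give
$$\mathbb E[\Psi_v\Psi_{v'}]=\sum_{j=0}^q\frac{(n/2)_j}{j!}\langle v,v'\rangle^{2j}.$$
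For independent uniform $v,v'$, we have
$$\mathbb E\langle v,v'\rangle^{2j+2}=\frac{(1/2)_{j+1}}{(d/2)_{j+1}}=\frac1d\cdot\frac{(3/2)_j}{(d/2+1)_j}.$$
Since $\langle vv^\top,v'v'^\top\rangle=\langle v,v'\rangle^2$, it follows that $\mathbb E\|\Gamma\|_F^2=d\,\Phi_q$. Applying Cauchy–Schwarz to (9) proves (8).

**3. The case $n<d$.** Average $O_2^\top H(O_1XO_2^\top)O_1$ over $O_1\in\mathrm O(d)$ and $O_2\in\mathrm O(n)$. This does not raise the degree. By convexity, it does not raise the left side of (8). We may thus assume that $H(O_1XO_2^\top)=O_2H(X)O_1^\top$.

Suppose $X$ is rectangular diagonal. It is fixed by $O_1=\operatorname{diag}(\epsilon_1,\dots,\epsilon_d)$ and $O_2=\operatorname{diag}(\epsilon_1,\dots,\epsilon_n)$, for all signs $\epsilon_i$. This forces $H(X)$ to be rectangular diagonal. The singular value decomposition then gives, for every $X$,
$$\|I_d-XH(X)\|_F^2=d-n+\|I_n-X^\top H(X)^\top\|_F^2.$$
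Applying Step 2 to the Gaussian matrix $X^\top$ proves (8). ∎

### B.5 Proof of Corollary 5

Each layer at most triples the degree, so all tokens have degree at most $3^l$ after layer $l$. The final token starts at degree zero, and layer $l$ raises its degree by at most $2\cdot3^{l-1}$. The output therefore has degree at most $3^L-1=2(3N)+2$.

If the first-layer scores depend only on positions, that layer is linear. The output then has degree at most $3^{L-1}=2N+1$. Theorems 1 and 4 now give the first two claims.

By Proposition 2, it remains to bound $\Phi_q$. Its $j$-th term is
$$t_j=\prod_{i=1}^j\frac{K+2i-2}{k+2i}\cdot\frac{2i+1}{2i}.$$

(a) For $i\le N\le K$, the $i$-th factor is at most $w_i=9K/(2(k+2i))$. Since $k+2N\le2K$, each $w_i\ge2$. So $\Phi_N\le2\prod_{i=1}^Nw_i$. Using $k+2i\ge(i/N)(k+N)$ and $N!\ge(N/e)^N$, we get
$$\Phi_N\le2\Big(\frac{9e}{2\rho}\Big)^N\le(25/\rho)^N.$$

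(b) Here $t_j\to\gamma^{-j}(3/2)_j/j!\le(j+1)\gamma^{-j}$. So $\lim\Phi_N\le(N+1)^2\gamma^{-N}\le9^{L-1}\gamma^{-N}$.

(c) The asymptotic formula $(a)_j\sim j!\,j^{a-1}/\Gamma(a)$ gives $t_j=O(j^{\nu-1})$. So $\Phi_{3N}=O(N^\nu)=O(3^{\nu L})$. ∎

### B.6 Proof of Proposition 6

Write $A_{j+1}=a_jI_d$ and $B_{j+1}=b_jI_d$. By induction, after $j$ steps the upper halves are $p_j(S)[X,\ x_{\rm test}]$, and the lower halves are $W[r_j(S)X,\ (r_j(S)-I)x_{\rm test}]$. Here $p_0=r_0=1$ and
$$p_{j+1}=p_j(1+a_jsp_j^2),\qquad r_{j+1}=r_j(1+b_jsp_j^2).$$
So (4) holds with $r=r_{L-1}$, which has degree at most $N$.

Write $r(ns)=\sum_{i=0}^N\pi_i(1-s)^i$, so that $\sum_i\pi_i=r(0)=1$. By the central limit theorem, $(S-nI_d)/\sqrt n$ converges to a Gaussian orthogonal ensemble. All moments converge, by Lemma 9(a). The limiting mean spectral measure has infinite support, so its moment matrix of order $N$ is positive definite. Hence there is $c>0$, depending only on $d$ and $L$, such that for large $n$
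$$\mathcal E\ge c\sum_{i=0}^N\pi_i^2n^{-i}.$$

Suppose that $n^{N-1}\mathcal E\to0$ along a subsequence. Then $\pi_i\to0$ for all $i<N$, so $r(ns)\to(1-s)^N$. Thus $r(ns)$ eventually has degree $N$, and all its roots tend to $1$.

The factor of $r(ns)$ with index $j=1$ has the form $1+\tilde bs(1+\tilde as)^2$. It must have degree three, its roots tend to $1$, and its value at zero is $1$. So it tends to $(1-s)^3$, which gives
$$\tilde b(1+\tilde as)^2\to-(s^2-3s+3).$$
The left side has discriminant $0$ and the right side has discriminant $-3$. This is a contradiction. ∎
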